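# Adaptive Design for Sampling the Set of Maxima of a Regression Function: The Exact Almost Sure Cost for Nondegenerate Peaks and Ridges

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a regression function attains its maximum at several points or along a ridge, and that we want to spread the trials over this set while losing as little output as possible. We assume that the set is a finite union of closed manifolds (points allowed) inside the design space, near which the function is $C^3$ and nondegenerate in the normal directions. Let $q$ be the local codimension, $\sigma^2$ the error variance and $R_n$ the total loss in $n$ trials.

For i.i.d. errors with a fourth moment, we construct a design that uses no knowledge of the function. Its empirical distribution converges to the uniform distribution on the top-dimensional part of the set of maxima, or to a prescribed reweighting of it. If $\mu$ is this limit, then
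$$\limsup_{n\to\infty}\frac{R_n}{\sqrt{2n\log\log n}}=\Big(\int q\,\sigma^2\,d\mu\Big)^{1/2}\quad\text{almost surely.}$$

For the converse we assume normal errors, smooth $\sigma$, and that near the maxima the loss is the squared norm of a submersion. Then, for almost every member of a finite-dimensional family of perturbations, no design with limit $\mu$ has a smaller constant, even if the maximum value is known. With constant variance, uniform sampling therefore costs no more than the best unconstrained design. Under the same assumptions, no design samples every ridge uniformly with $R_n=O_P(\sqrt n)$, although any larger order can be attained.

# Chapter 1. Introduction

## 1.1 Problem description

We observe
$$Y_i=M(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,2,\dots,$$
where $M$ and $\sigma$ are unknown functions on a compact set $\mathcal X\subset\mathbb R^d$. A *design* chooses $X_i$ from the earlier observations, possibly with independent randomization. The error $\varepsilon_i$ is independent of the past and of $X_i$. Put
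$$m=\max_{\mathcal X}M,\qquad g=m-M,\qquad \mathcal X_{opt}=\{g=0\},\qquad R_n=\sum_{i\le n}g(X_i),$$
and let $\zeta_n$ be the empirical distribution of $X_1,\dots,X_n$.

Dey [9] asked for designs that do two things when there is more than one global maximum. They should keep the output high, which he measured by $C_3=R_n/(nm)$. They should also cover the whole of $\mathcal X_{opt}$, since equally productive settings may differ in other respects. His strongest form of the second aim is that $\zeta_n$ converge to the uniform distribution $\mu_{opt}$ on $\mathcal X_{opt}$.

The two aims compete, because every maximum that is used has to be located accurately, and this needs trials away from it. The conflict is most severe on the stationary ridges of response surface methodology [3], where there is a continuum of maxima. Our purpose is to determine the price of the second aim exactly.

## 1.2 The cost of locating maxima: Literature survey

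Dey [9] gives conditions under which $C_3\to0$ in probability when $\mathcal X_{opt}$ is finite. He treats convergence to the uniform distribution on a fixed finite grid, and leaves rates and optimal tuning open.

The almost sure cost of an adaptive design was studied by Lai and Robbins [13] for finding a root, where it is of order $\log n$. For a unique smooth maximum, the setting of Kiefer and Wolfowitz [12], the expected cost is of order $\sqrt n$ (Cope [8], Shamir [16]). For finitely many nondegenerate maxima, this order is attained up to logarithmic factors by Auer, Ortner and Szepesvári [1], Bubeck et al. [4] and Bull [5]. Gradina [11] finds the sharp constant of the expected cost in a related scalar control model.

Belitser, Ghosal and van Zanten [2] estimate the location of a maximum by a two-stage design, and Minsker [15] estimates the set of maxima by selective sampling. Zheng et al. [17] determine, up to logarithms, a trade-off between cumulative loss and the identification of near-optimal regions. For finitely many design points, Chen and Lu [6] show that minimax optimal loss forces unstable allocations in the worst case.

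## 1.3 Limitations of the available results

1. The bounds in [1, 4, 5] do not control how the trials are divided among the maxima.
2. They do not give exact constants, so they cannot measure the cost of a particular division.
3. The $\sqrt n$-type bounds just cited concern isolated maxima.

We address these three points for each fixed $M$ that is nondegenerate in the sense of Chapter 3. The central quantity is the error variance accumulated by the design, weighted by the codimension:
$$V_n=\sum_{i\le n}q(X_i)\sigma^2(X_i).$$
Our design satisfies $\limsup R_n/\sqrt{2V_n\log\log n}=1$ (Theorem 3.1). Under the further assumption (B), which includes normal errors, every design has this upper limit at least $1$ for almost every member of a family of perturbations of $M$ (Theorem 3.2). Theorem 3.4 treats the scale $\sqrt n$.

Several ingredients are borrowed. Sampling from a tube around an estimated near-optimal set comes from the second method of [9]. Central differences come from [12], and local refinement of a pilot estimate is as in [2]. Concentrating exploration in a short burst appears in [7, 11]. Our lower bounds use changes of measure in the tradition of Lai and Robbins [14], and Theorem 3.4(a) uses the coordinatewise comparison familiar from Assouad's lemma.

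# Chapter 2. Proposed Methodology

## 2.1 The idea

At each stage we choose a few points near $\mathcal X_{opt}$ and move each of them towards $\mathcal X_{opt}$ along the estimated normal directions. The resulting *sites* are used for production during several stages and are then retired. Estimates from different sites are never pooled.

Two facts make this efficient. First, we keep the *cumulative* number of production trials at every active site proportional to the precision of that site. The production loss is then a weighted sum of squared normal variables in which all active sites have the same weight. Second, on the iterated logarithm scale, a sum of $o(\log\log n)$ squared normal variables has the same extreme values as a single one. So the number of sites can tend to infinity at no first-order cost.

## 2.2 Algorithm

The stages are $j=3,4,\dots$. Define
$$T_j=\exp\{j(\log j)^{-1/4}\},\quad \Lambda_j=\sqrt{T_j\log j},\quad \lambda_j=\Lambda_j-\Lambda_{j-1},\quad w_j=T_j/\Lambda_j,$$
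with $\Lambda_2=0$, and
$$K_j=\lceil(\log j)^{1/4}\rceil,\quad W_j=\lceil(\log j)^{1/2}\rceil,\quad N=4d+12,\quad \delta=\delta_j=T_j^{-1/(4N)}.$$
The sequences $\Lambda_j$ and $w_j$ are increasing. We write $e_a$ for the coordinate vectors. Stage $j$ has four steps.

**1. Survey.** Make $\lceil\delta^{-4d-23}\rceil$ trials at each point of $\mathcal G=\mathcal X\cap\delta^4\mathbb Z^d$. Let $\hat M(x)$ and $\hat\sigma^2(x)$ be the sample mean and variance at $x$. Put
$$S_j=\{x\in\mathcal G:\hat M(x)\ge\max_{\mathcal G}\hat M-\delta^7\},\qquad U_j=\{x\in\mathcal G:\operatorname{dist}(x,S_j)\le\delta^3\}.$$
For $x\in U_j$ form the symmetric matrix
$$\hat A_{ab}(x)=-\frac1{8\delta^8}\sum_{\alpha,\beta=\pm1}\alpha\beta\,\hat M\big(x+\delta^4(\alpha e_a+\beta e_b)\big).$$
Let $\hat q(x)$ be the number of its eigenvalues exceeding $\delta$. Let $B(x)$ be the $d\times\hat q(x)$ matrix of corresponding orthonormal eigenvectors, each divided by the square root of its eigenvalue.

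**2. Selection.** Using the survey, choose a probability distribution $\nu_j$ on $U_j$. We shall use two rules.

- *Spreading rule.* For a given continuous $f>0$ on $\mathcal X$, take $\nu_j(x)\propto f(x)$. The case $f=1$ is the *uniform rule*.
- *Cheapest rule.* Take a point mass at a minimizer of $\hat q\hat\sigma^2$.

Choose $p_{j1},\dots,p_{jK_j}\in U_j$, with repetitions allowed, whose empirical distribution is closest to $\nu_j$ in the Wasserstein-1 distance. Put
$$\hat v_j^2=K_j^{-1}\sum_k\hat q(p_{jk})\hat\sigma^2(p_{jk}).$$

**3. Refinement.** For each $p=p_{jk}$ write $B=B(p)$ and start from $y=0\in\mathbb R^{\hat q(p)}$. A *move* with parameters $(h,b)$ makes $b$ trials at each of the points $p+B(y\pm he_a)$. With $\bar Y_a^\pm$ the resulting averages, it replaces every $y_a$ by $y_a+(\bar Y_a^+-\bar Y_a^-)/(4h)$.

Make successive moves with $h=\delta^3,\delta^4,\dots,\delta^{N-3}$ and $b=\lceil\delta^{-5}h^{-4}\rceil$. Then make a final move with
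$$h=\frac{\hat\sigma(p)\,\delta^{N-2}}{(\sqrt2\,\hat v_j)^{1/2}},\qquad b=b_j=\Big\lceil\frac{\lambda_j}{2K_j\delta^{2N-4}}\Big\rceil.\tag{2.1}$$
The new site is $x_{jk}=p+By$.

**4. Production.** For each $i\le j$, make trials at every site $x_{ik}$ until its total number of production trials is
$$t_{i,j}=\big\lfloor\lambda_i\,\omega_{i,j}/K_i\big\rfloor,\qquad\text{where }\ \omega_{i,j}=w_{\min(j,\;i+W_i)}.\tag{2.2}$$

An instruction in Steps 1–3 may be impossible, for example because a point falls outside $\mathcal X$ or an estimate is zero. In that case we skip to Step 4 and take all new sites equal to a fixed point of $\mathcal X$. Under the assumptions below, this almost surely happens only finitely often.

# Chapter 3. Asymptotic results and their implications

We make the following assumptions.

**(A1)** $M$ and $\sigma>0$ are continuous on $\mathcal X$. The $\varepsilon_i$ are i.i.d. with mean $0$, variance $1$ and finite fourth moment.

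**(A2)** $\mathcal X_{opt}$ lies in the interior of $\mathcal X$. It is a disjoint union of compact connected $C^2$ submanifolds $\Gamma_1,\dots,\Gamma_L$ without boundary, single points being allowed. The function $M$ is $C^3$ near $\mathcal X_{opt}$, and on $\Gamma_l$ its Hessian has rank $q_l=d-\dim\Gamma_l$.

There is no restriction on local maxima. Let $q(x)$ be the codimension $q_l\ge1$ of the component nearest to $x$, with ties broken by the index. Let $\mu_{opt}$ be normalized Hausdorff measure on the components of largest dimension. For finite $\mathcal X_{opt}$ it gives equal mass to all the maxima. Define
$$v(\mu)=\Big(\int q\sigma^2d\mu\Big)^{1/2},\qquad v_*=\min_{\mathcal X_{opt}}\sigma\sqrt q .$$
Weak convergence is written $\Rightarrow$.

## 3.1 Results for the proposed design

**Theorem 3.1.** *Assume (A1) and (A2), and use the algorithm of Section 2.2.*

*a) Almost surely, $S_j\to\mathcal X_{opt}$ in Hausdorff distance.*

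*b) Under the spreading rule, $\zeta_n\Rightarrow\mu$ almost surely, where $d\mu\propto f\,d\mu_{opt}$.*

*c) Put $v=v(\mu)$ for the spreading rule and $v=v_*$ for the cheapest rule. Then almost surely $V_n/n\to v^2$ and*
$$\limsup_{n\to\infty}\frac{R_n}{\sqrt{2n\log\log n}}=v.$$
*The same ratio tends to $v/2$ in probability.*

*Proof.* See Appendix A. □

## 3.2 A lower bound for every design

A design that happens to guess $\mathcal X_{opt}$ loses nothing, so a lower bound must refer to a family of functions. We use one further assumption.

**(B)** The errors are standard normal. There are disjoint open sets $O_l$ with $\Gamma_l\subset O_l\subset\mathcal X$, and $C^3$ submersions $\Phi_l:O_l\to\mathbb R^{q_l}$, such that $g=|\Phi_l|^2$ on $O_l$. The function $\sigma$ is $C^3$ on each $O_l$.

By the Morse lemma, such a $\Phi_l$ exists at every isolated nondegenerate maximum of a $C^\infty$ function.

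Fix a smooth $\psi:\mathbb R^d\to[0,1]$ with compact support in $\bigcup O_l$ and equal to $1$ near $\mathcal X_{opt}$. For $C^3$ maps $u_l:O_l\to\mathbb R^{q_l}$ define
$$M^u=m-g^u,\qquad g^u=(1-\psi)g+\psi\,|\Phi_l-u_l|^2\ \text{ on }O_l,\qquad g^u=g\ \text{ elsewhere}.\tag{3.1}$$
If $u$ is small in $C^1$ on the support of $\psi$, then $M^u$ satisfies (A2), with the same maximum value and the same codimensions (Section B.1). Thus the perturbation moves the maxima and keeps them tied.

For $\vartheta=(\vartheta_l)\in\prod_l\mathbb R^{q_l}$, let $M_\vartheta=m-g_\vartheta$ be given by (3.1) with
$$u_l(x)=\sqrt{q_l}\,\sigma(x)\,\vartheta_l .$$
Then $M_0=M$. Let $\Theta$ be a sufficiently small ball centred at $0$. Below, $R_n$, $q$ and $v_*$ refer to the function that generates the data.

**Theorem 3.2.** *Assume (A1), (A2) and (B). Consider any design. It may depend on $m$, $\sigma$ and the family $\{M_\vartheta\}$, but not on $\vartheta$. For Lebesgue almost every $\vartheta\in\Theta$, almost surely under $M_\vartheta$,*
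$$\limsup_{n\to\infty}\frac{R_n}{\sqrt{2V_n\log\log n}}\ge1 .$$

*Proof.* See Appendix B. □

**Corollary 3.3.** *In the setting of Theorem 3.2, for almost every $\vartheta$ and almost surely,*
$$\limsup_{n\to\infty}\frac{R_n}{\sqrt{2n\log\log n}}\ge v_* .$$
*On the event that $\zeta_n$ has a weak limit $\mu$, possibly random, this upper limit is at least $v(\mu)$.*

*Proof.* If the upper limit is finite, then $R_n=o(n)$, so every limit point of $\zeta_n$ is carried by $\mathcal X_{opt}$. The bounded function $q\sigma^2$ is continuous near that set. Hence $\liminf V_n/n\ge v_*^2$, and $V_n/n\to v(\mu)^2$ if $\zeta_n\Rightarrow\mu$. Now apply Theorem 3.2. □

In this almost everywhere sense, the spreading rule is optimal among designs with the same limit, and the cheapest rule is optimal among all designs. If $\sigma$ is constant, then
$$v(\mu_{opt})=v_*=\sigma\sqrt{d-\dim\mathcal X_{opt}},$$
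so the uniform rule is optimal among all designs. This constant does not involve the curvature of $M$, the number of maxima or the size of the ridge.

## 3.3 Uniform sampling of a ridge at the scale $\sqrt n$

**Theorem 3.4.** *Assume (A1) and (A2).*

*a) Suppose also that (B) holds and $\dim\mathcal X_{opt}\ge1$. There is a probability distribution on perturbations $u$, which can be taken arbitrarily small in $C^3$, with the following property. For every design and almost every $u$, it is impossible under $M^u$ that both $R_n=O_P(\sqrt n)$ and $\zeta_n\Rightarrow\mu_{opt}$ in probability.*

*b) For every positive sequence $a_n\uparrow\infty$ there is a design, not depending on $M$ or $\sigma$, for which $\zeta_n\Rightarrow\mu_{opt}$ almost surely and $R_n=O_P(a_n\sqrt n)$.*

*Proof.* See Appendix C. □

## 3.4 Examples

1. Let $d=1$, with two nondegenerate maxima at which $\sigma$ equals $1$ and $3$. Giving a share $\alpha$ of the trials to the noisier one has constant $\sqrt{1+8\alpha}$. Equal sharing has constant $\sqrt5$.
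2. Let $\sigma$ be constant on the ball of radius $2$ in $\mathbb R^d$. The single peak of $1-|x|^2$ has constant $\sigma\sqrt d$. For $1-(|x|^2-1)^2$, the whole unit sphere is sampled uniformly with constant $\sigma$, in every dimension.

# Chapter 4. Concluding Remarks

When $m>0$, Theorem 3.1 gives the almost sure behaviour of Dey's criterion for our design:
$$\limsup_{n\to\infty}C_3\sqrt{\frac{n}{2\log\log n}}=\frac vm .$$

The results are asymptotic for a fixed function and are not uniform over a class. The exponents in Chapter 2 were chosen to shorten the proofs. We make no claim about moderate sample sizes and report no simulations.

## 4.1 Future work

1. What replaces $q$ when the normal Hessian is degenerate or when ridges cross?
2. Does Theorem 3.2 have an analogue for ridges with nontrivial normal bundle, where (B) fails?
3. How fast can $\zeta_n$ approach $\mu_{opt}$ without increasing the constant?

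# Appendix A. Proof of Theorem 3.1

We may reserve a separate i.i.d. error sequence for each possible block of trials. A block is labelled by its stage together with its lattice point, or its site, move, direction and sign. Production has its own sequence. No error is used twice, so the law of the experiment is unchanged.

The next two lemmas concern Steps 1–3. They use only that, for large $j$,
$$T_j\ge e^{\sqrt j},\qquad K_j\le j,\qquad K_j\to\infty,\qquad \lambda_j=T_j^{1/2+o(1)}.\tag{A.1}$$
These conditions give $j=T_j^{o(1)}$ and $\sum_j jT_j^{-c}<\infty$ for every $c>0$. All order symbols below are uniform in $k$.

**Lemma A.1.** *Almost surely, as $j\to\infty$:*

*(i) the Hausdorff distance between $S_j$ and $\mathcal X_{opt}$ is $O(\delta^{7/2})$;*

*(ii) uniformly on $U_j$, $\hat A=\frac12\nabla^2g+O(\delta^3)$ and $\hat\sigma/\sigma\to1$, and eventually $\hat q=q$;*

*(iii) the uniform distribution on $U_j$ converges weakly to $\mu_{opt}$;*

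*(iv) the Wasserstein distance between $\nu_j$ and the empirical distribution of the $p_{jk}$ tends to $0$.*

**Lemma A.2.** *On an enlarged probability space there are independent standard normal vectors $Z_{jk}\in\mathbb R^{2d}$ such that, almost surely:*

*(i) Steps 1–3 of stage $j$ use $O(T_j^{1-c})$ trials for some $c>0$, and their loss is $(1+o(1))\hat v_j\lambda_j/\sqrt2$;*

*(ii) $|x_{jk}-p_{jk}|=O(\delta^3)$;*

*(iii) with $\xi_{jk}$ the vector of the first $q(p_{jk})$ coordinates of $Z_{jk}$,*
$$g(x_{jk})=\frac{\hat v_jK_j}{2\sqrt2\,\lambda_j}\Big(|\xi_{jk}|^2+o(1)\big(1+|Z_{jk}|^2\big)\Big).$$

The lemmas are proved in Sections A.3 and A.4.

## A.1 Proof of parts (a) and (b)

Part (a) is Lemma A.1(i).

Let $n(J)$ be the number of trials up to the end of stage $J$. We have
$$\log(T_j/T_{j-1})\sim(\log j)^{-1/4},\qquad \log(\Lambda_j/\Lambda_{j-1})\sim\log(w_j/w_{j-1})\sim\tfrac12(\log j)^{-1/4}.\tag{A.2}$$
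In particular, (A.1) holds.

By (2.2), the number of production trials is at most $w_J\Lambda_J=T_J$. For large $J$, every $j\ge J'=\lceil J-W_J/2\rceil$ has $\omega_{j,J}=w_J$. So this number is at least $w_J(\Lambda_J-\Lambda_{J'})-JK_J$. By (A.2), $\Lambda_{J'}/\Lambda_J\to0$. The other trials number $o(T_J)$ by Lemma A.2(i). Hence, almost surely,
$$n(J)\sim T_J,\qquad n(J+1)\sim n(J),\qquad \sqrt{2n(J)\log\log n(J)}\sim\sqrt2\,\Lambda_J.\tag{A.3}$$

Let $\bar\nu_j$ be the empirical distribution of the sites of stage $j$. Apart from mass $o(1)$, $\zeta_{n(J)}$ is a weighted average of the $\bar\nu_j$, $j\le J$, in which the weight of each fixed $j$ tends to $0$. Under the spreading rule, Lemmas A.1(iii),(iv) and A.2(ii) give $\bar\nu_j\Rightarrow\mu$. Thus $\zeta_{n(J)}\Rightarrow\mu$, and (A.3) extends this to all $n$. □

## A.2 Proof of part (c)

For both rules the lemmas give $\hat v_j\to v$ and $\int q\sigma^2d\bar\nu_j\to v^2$. For the cheapest rule this uses that $U_j\to\mathcal X_{opt}$ in Hausdorff distance. The averaging argument above then gives $V_n/n\to v^2$.

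Put
$$\Omega_J=\sum_{j\le J}K_j\omega_{j,J},\qquad \Xi_J=\sum_{j\le J}\sum_k\omega_{j,J}|\xi_{jk}|^2,\qquad \Xi_J^*=\sum_{j\le J}\sum_k\omega_{j,J}|Z_{jk}|^2,$$
where $\xi_{jk}=0$ in the finitely many skipped stages.

By (A.2), $w_i-w_{i-1}\sim\frac12(\log i)^{-1/4}w_i$, so $\sum_{i\le J}w_i=O((\log J)^{1/4}w_J)$. Since $\omega_{j,J}\le w_{\min(J,\,j+W_J)}$ and $\Lambda_J=w_J\log J$,
$$\Omega_J\le K_J\Big(W_Jw_J+\sum_{i\le J}w_i\Big)=O\big((\log J)^{3/4}w_J\big)=o(\Lambda_J).\tag{A.4}$$

Fix $0<t<1/2$. All the weights are at most $w_J$, so
$$E\,e^{t\Xi^*_J/w_J}=\prod_{j\le J}\big(1-2t\omega_{j,J}/w_J\big)^{-dK_j}\le e^{C\Omega_J/w_J}=J^{o(1)},$$
with $C$ depending only on $t$ and $d$. Therefore
$$P\big(\Xi_J^*>(2+\eta)\Lambda_J\big)\le J^{-t(2+\eta)+o(1)}.$$
For any $\eta>0$ this is summable when $t$ is close to $1/2$.

In the other direction, eventually $\Xi_J\ge w_J\beta_J^2$, where $\beta_J$ is the first coordinate of $Z_{J1}$. The $\beta_J$ are i.i.d. standard normal, so $\limsup\beta_J^2/\log J=2$. Hence, almost surely,
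$$\limsup\Xi_J/\Lambda_J=\limsup\Xi_J^*/\Lambda_J=2.\tag{A.5}$$

Each site receives only finitely many production trials in all, so finitely many stages contribute $O(1)$ to the loss. Also $t_{j,J}\sim\lambda_j\omega_{j,J}/K_j$ as $j\to\infty$, uniformly in $J\ge j$. By Lemma A.2(iii), the production loss is
$$\frac{v}{2\sqrt2}\,\Xi_J+o(\Xi_J^*+\Omega_J)+O(1).$$
Adding the loss in Lemma A.2(i) and using (A.4) and (A.5), we get
$$R_{n(J)}=\frac v{\sqrt2}\Lambda_J+\frac v{2\sqrt2}\,\Xi_J+o(\Lambda_J)\quad\text{almost surely}.\tag{A.6}$$
Since $R_n$ is nondecreasing, (A.3), (A.5) and (A.6) show that $R_n/\sqrt{2n\log\log n}$ has upper limit $v$ and lower limit at least $v/2$.

Finally, $E\,\Xi^*_J=2d\,\Omega_J=o(\Lambda_J)$. Given $\eta>0$, let $J$ be the least index with $T_J\ge(1+\eta)n$. Eventually $n\le n(J)$, so by (A.6) the ratio is at most $\sqrt{1+\eta}\,v/2+o_P(1)$. This proves the convergence in probability. □

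## A.3 Proof of Lemma A.1

On $\Gamma_l$ the Hessian of $g$ is nonnegative definite. By (A2), its kernel is the tangent space. Taylor's formula and compactness give constants $c,C>0$ with
$$c\operatorname{dist}(x,\mathcal X_{opt})^2\le g(x)\le C\operatorname{dist}(x,\mathcal X_{opt})^2,\qquad x\in\mathcal X.\tag{A.7}$$

There are $O(\delta^{-4d})$ survey blocks. By Chebyshev's inequality, the probability that the average of $\varepsilon$ or of $\varepsilon^2-1$ exceeds $\delta^{11}$ in absolute value in some block is $O(\delta^{-4d}\delta^{-22}\delta^{4d+23})=O(\delta)$. This is summable. So, almost surely, $\hat M=M+O(\delta^{11})$ and $\hat\sigma/\sigma\to1$ uniformly on $\mathcal G$.

A lattice point nearest to a given point of $\mathcal X_{opt}$ has $g=O(\delta^8)$, and so belongs to $S_j$ for large $j$. Every point of $S_j$ has $g=O(\delta^7)$. With (A.7), this proves (i).

The matrix $\hat A$ has discretization error $O(\delta^4)$ and random error $O(\delta^{11-8})$. Points of $U_j$ lie within $O(\delta^3)$ of $\mathcal X_{opt}$. So $\hat A(x)$ has $q(x)$ eigenvalues above a fixed positive constant, and the others are $O(\delta^3)$. This proves (ii).

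Let $\mathcal T(r)$ be the $r$-neighbourhood of $\mathcal X_{opt}$. In normal coordinates around each component, the volume element is $1+O(r)$ times the product of the surface measure and the normal Lebesgue measure. Thus the volume of $\mathcal T(r)$ is asymptotic to a constant times $r^{\min q_l}$, and its uniform distribution tends to $\mu_{opt}$ as $r\to0$. By (i), the union of the lattice cubes centred at points of $U_j$ lies between $\mathcal T((1-o(1))\delta^3)$ and $\mathcal T((1+o(1))\delta^3)$. This proves (iii).

For (iv), partition $\mathcal X$ into finitely many cells of diameter at most $\eta$. Put $\lfloor K_j\nu_j(\text{cell})\rfloor$ points of $U_j$ in each cell, and the remaining points anywhere in $U_j$. The resulting distance from $\nu_j$ is at most $\eta+C_\eta/K_j$, and $\eta$ is arbitrary. □

## A.4 Proof of Lemma A.2

**The slice meets $\mathcal X_{opt}$.** Fix $p=p_{jk}$ with $j$ large, and let $\theta\in\Gamma_l$ be a nearest point of $\mathcal X_{opt}$. Then $|p-\theta|=O(\delta^3)$ and $\hat A(p)=\frac12\nabla^2g(\theta)+O(\delta^3)$. Let $P$ be the orthogonal projection on the normal space at $\theta$. Because of the spectral gap, the range of $B$ makes an angle $O(\delta^3)$ with that space. Hence $B$ is bounded, and $PB$ maps onto the normal space with bounded inverse.

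Near $\theta$, the manifold $\Gamma_l$ is the zero set of
$$F(x)=P(x-\theta)-H\big((I-P)(x-\theta)\big),$$
where $H(0)=0$, $DH(0)=0$ and $D^2H$ is bounded, uniformly in $\theta$. The map $y\mapsto F(p+By)$ has value $O(\delta^3)$ at $0$ and derivative $PB+O(|y|+\delta^3)$. By the inverse function theorem it has a zero $y^*=O(\delta^3)$.

Put $\tilde g(y)=g(p+By)$. Then $\tilde g(y^*)=0$ and $\nabla\tilde g(y^*)=0$. Since $B^\top\hat A(p)B=I$, we have $\nabla^2\tilde g=2I+O(\delta^3)$ for $|y|=O(\delta^3)$. In this region,
$$\tilde g(y)=(1+O(\delta^3))|y-y^*|^2,\qquad\nabla\tilde g(y)=2(y-y^*)+O(\delta^3|y-y^*|).\tag{A.8}$$

Integrate the gradient from $y-he_a$ to $y+he_a$. For $h=O(\delta^3)$, a move from $y$ to $y'$ then satisfies
$$(y'-y^*)_a=O\big(\delta^3(|y-y^*|+h)\big)+\frac{\sigma_a^+\bar\varepsilon_a^+-\sigma_a^-\bar\varepsilon_a^-}{4h}.\tag{A.9}$$
Here $\sigma_a^\pm$ are the values of $\sigma$ at the two trial points, and $\bar\varepsilon_a^\pm$ are the block averages of the errors.

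**Preliminary moves.** For each block, $P(|\bar\varepsilon|>\delta^2h^2)\le\delta$. There are $O(K_j)$ blocks in stage $j$, so almost surely only finitely many of these events occur.

Consequently, for large $j$, (A.9) turns $|y-y^*|=O(h)$ into $|y'-y^*|=O(\delta^2h)$. The hypothesis holds at the first move and passes to the next, whose amplitude is $\delta h$. After this fixed number of moves, $|y-y^*|=O(\delta^{N-1})$.

Recall that $\delta^{-2N}=\sqrt{T_j}$. Each preliminary move uses $O(\delta^7T_j)$ trials and loses $O(\delta^{-5}h^{-2})=O(\delta\sqrt{T_j})$. The survey uses $O(\delta^{-8d-23})=O(\delta\sqrt{T_j})$ trials. The total of these losses is $O(K_j\delta\sqrt{T_j})=o(\lambda_j)$.

**The final move.** Eventually $\hat v_j$ and $\hat\sigma(p)$ lie between positive constants. So $h$ is of exact order $\delta^{N-2}$, and $|y-y^*|=o(h)$. By (A.8) and (2.1), the loss of the move is
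$$(1+o(1))\,2\hat q(p)\,b_jh^2=(1+o(1))\frac{\hat q(p)\hat\sigma^2(p)\lambda_j}{\sqrt2\,\hat v_jK_j}.$$
The sum over the sites is $(1+o(1))\hat v_j\lambda_j/\sqrt2$. These moves use $O(K_jb_j)=\delta^4T_j^{1+o(1)}$ trials. This proves (i).

We use the mean central limit theorem of Esseen [10], in the following form. The $L^1$ distance between the distribution function of $\sqrt b\,\bar\varepsilon$ and the standard normal one is $O(b^{-1/2})$ when $E|\varepsilon|^3<\infty$. By quantile coupling, applied independently to each of the $2d$ reserved final blocks of each site, there are independent standard normal $Z_a^\pm$ with
$$E\big|\sqrt{b_j}\,\bar\varepsilon_a^\pm-Z_a^\pm\big|=O(b_j^{-1/2}).$$
Since $\sum_jK_jb_j^{-1/2}<\infty$, the largest discrepancy in stage $j$ tends to $0$ almost surely. Set
$$Z_{jk}=\big(Z^+-Z^-,\;Z^++Z^-\big)/\sqrt2 .$$

In (A.9) we have $\sigma_a^\pm/\hat\sigma(p)\to1$. The first term is $O(\delta T_j^{-1/4})=o((K_j/\lambda_j)^{1/2})$. Also
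$$\frac{\hat\sigma^2(p)}{8b_jh^2}\sim\frac{\hat v_jK_j}{2\sqrt2\,\lambda_j}.$$
Therefore
$$y'-y^*=\Big(\frac{\hat v_jK_j}{2\sqrt2\,\lambda_j}\Big)^{1/2}\Big(\xi_{jk}+o(1)\big(1+|Z_{jk}|\big)\Big).$$
Almost surely $\max_k|Z_{jk}|=O(\sqrt{\log j})$, so this vector has length at most $T_j^{-1/4+o(1)}=o(\delta^3)$. This gives (ii), and (A.8) gives (iii). All refinement trials and sites lie within $O(\delta^3)$ of $\mathcal X_{opt}$, so no large stage is skipped. □

# Appendix B. Proof of Theorem 3.2

## B.1 Preliminaries

Let $\gamma=\inf\{g(x):\psi(x)<1\}$, which is positive. By (3.1),
$$g^u\ge\gamma(1-\psi).\tag{B.1}$$
So $g^u(x)=0$ exactly when $\psi(x)=1$ and $\Phi_l(x)=u_l(x)$.

For small $u$, such points lie in the open set $\{g<\gamma\}$, on which $g^u=|\Phi_l-u_l|^2$ and $\Phi_l-u_l$ is a submersion. By the implicit function theorem, the zeros in each $O_l$ form a nonempty compact manifold of codimension $q_l$, along which the Hessian has rank $q_l$. This proves the assertion after (3.1). We take $\Theta$ so small that it holds throughout $2\Theta$.

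We shall use the following lemma, proved in Section B.3.

**Lemma B.1.** *Let $\pi$ be a probability distribution on a parameter space. For each $\vartheta$, let $P_\vartheta$ and $P'_\vartheta$ be two laws of the same design, with normal errors and the same $\sigma$. Suppose the conditional means of $Y_i$ under them differ by bounded amounts $\Delta_i$. Let $\tau$ be a bounded stopping time, which may depend on $\vartheta$. Let $H$ be a measurable set of pairs $(\vartheta,\text{data})$, determined by $\vartheta$ and the data up to time $\tau$, on which*
$$I:=\frac12\sum_{i\le\tau}\frac{\Delta_i^2}{\sigma^2(X_i)}\le I_0 .$$
*Then for every $p>1$,*
$$\int P'_\vartheta(H)\,d\pi\ \ge\ e^{-pI_0}\Big(\int P_\vartheta(H)\,d\pi\Big)^{p/(p-1)} .$$

## B.2 The main argument

We compare the family with an auxiliary experiment *outside* it, in which every maximum is lowered by an amount proportional to $q\sigma^2$. This proportion makes a unit of loss equally informative about the lowering wherever it is spent. We stop just before the design can tell the auxiliary experiment from a suitable member of the family.

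**Reduction.** Put $s=\sqrt{q_l}\,\sigma$ on $O_l$ and $s=\sigma$ elsewhere. Write $s_i=s(X_i)$ and $\psi_i=\psi(X_i)$, and define
$$V'_n=\sum_{i\le n}s_i^2,\qquad\varphi_n=\sqrt{2V'_n\log\log n},\qquad R_n(\vartheta)=\sum_{i\le n}g_\vartheta(X_i).$$
The ratio $V_n'/n$ lies between positive constants. If $R_n(\vartheta)=o(n)$, then $V_n'\sim V_n$, because $s^2=q\sigma^2$ near the maxima of $M_\vartheta$.

Let $\pi$ be Lebesgue measure on $2\Theta$, scaled so that $\pi(\Theta)=1$. Let $P_\vartheta$ be the law of the data under $M_\vartheta$, and let $Q$ be the finite measure $\pi(d\vartheta)P_\vartheta$ on pairs $(\vartheta,\text{data})$. By Fubini's theorem and a countable union, it suffices to prove $Q(G)=0$ for
$$G=\{\vartheta\in\Theta,\ R_n(\vartheta)\le C\varphi_n\text{ for all }n\ge n_0\},\qquad 0<C<1,\ n_0\ge3.$$

Choose constants with $C<D<1$ and $D^2<\rho<\rho'<1$, and choose $p>1$ with $p\rho'<1$. Put $n_j=j!$. Then $\log\log n\sim\log j$ uniformly for $n_j\le n\le n_{j+1}$.

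Let $F_j$ be the set of pairs for which the first $n\ge n_0$ with $R_n(\vartheta)>D\varphi_n$ lies in $(n_j,n_{j+1}]$. These sets are disjoint, so
$$\sum_jQ(F_j)<\infty.\tag{B.2}$$
We shall bound $Q(F_j)$ below for large $j$. All estimates are uniform in $\vartheta$ and the data.

**The auxiliary experiment.** Put $r=n_j^{-1/4}$. Let $\tilde P_\vartheta$ be the law of the data when the regression function is $M_\vartheta$ for the first $n_j$ trials and $M_\vartheta-r^2\psi s^2$ afterwards. Let $\tilde Q=\pi(d\vartheta)\tilde P_\vartheta$. The set
$$H_j=\{\vartheta\in\Theta,\ R_n(\vartheta)\le C\varphi_n\text{ for }n_0\le n\le n_j\}$$
involves only the first $n_j$ trials. Hence $\tilde Q(H_j)=Q(H_j)\ge Q(G)$.

Define the stopping time
$$\tau=n_{j+1}\wedge\min\Big\{n:\ R_n(\vartheta)\ge\frac{\rho\log j}{2r^2}\Big\}.$$
On $H_j$ we have $R_{n_j}(\vartheta)=O(\sqrt{n_j\log j})$, whereas the threshold is $\frac\rho2\sqrt{n_j}\log j$. So $\tau>n_j$ on $H_j$. Since $g_\vartheta$ is bounded,
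$$2r^2R_\tau(\vartheta)\le\rho\log j+o(1).\tag{B.3}$$

**Choice of a shift.** Let $\mathcal V$ be the set of vectors $v=(v_l)$ in which each $v_l$ is $\pm r$ times a coordinate vector of $\mathbb R^{q_l}$. Its size $\prod_l2q_l$ does not depend on $j$. For $X_i\in O_l$ put $z_i=\Phi_l(X_i)-s_i\vartheta_l$. Then
$$g_{\vartheta+v}(X_i)=g_\vartheta(X_i)-2\psi_is_i\,v_l\cdot z_i+r^2\psi_is_i^2 .\tag{B.4}$$
Trials outside $\bigcup O_l$ are unaffected by the shift.

Write $\sum^{(l)}$ for a sum over $i\le\tau$ with $X_i\in O_l$. For every pair in $H_j$ there is a $v\in\mathcal V$ such that, for all $l$,
$$q_l\sum{}^{(l)}\psi_i(v_l\cdot z_i)^2\le r^2\sum{}^{(l)}\psi_i|z_i|^2,\qquad\sum{}^{(l)}\psi_is_i\,v_l\cdot z_i\le0 .\tag{B.5}$$
Indeed, take the coordinate with the smallest weighted sum of squares, and then choose the sign. Let $H_{j,v}$ be the subset of $H_j$ on which (B.5) holds. It is determined by $\vartheta$ and the data up to time $\tau$. For some fixed $v$,
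$$\tilde Q(H_{j,v})\ge Q(G)/|\mathcal V|.\tag{B.6}$$
We establish three facts on $H_{j,v}$.

*(i) The two laws are hard to distinguish.* The means under $P_{\vartheta+v}$ and $\tilde P_\vartheta$ differ by
$$\Delta_i=2\psi_is_i\,v_l\cdot z_i-r^2\psi_is_i^2\,\mathbf 1_{\{i\le n_j\}}.$$
Use Minkowski's inequality together with $s_i^2/\sigma^2(X_i)=q_l$, $\psi_i^2\le\psi_i$, (B.5) and (B.3). This gives
$$\sqrt I\le\big(2r^2R_\tau(\vartheta)\big)^{1/2}+O(r^2\sqrt{n_j})\le\sqrt{\rho'\log j}.$$

*(ii) The shifted loss crosses the boundary by time $\tau$.* By (B.1), $\sum_{i\le\tau}(1-\psi_i)\le R_\tau(\vartheta)/\gamma$. So (B.4) and (B.5) give
$$R_\tau(\vartheta+v)\ge(1-O(r^2))R_\tau(\vartheta)+r^2V'_\tau .$$
If $R_\tau(\vartheta)\ge\rho\log j/(2r^2)$, the inequality between the arithmetic and geometric means shows that the right side is at least
$$(1-o(1))\sqrt{2\rho V_\tau'\log j}>D\varphi_\tau .$$
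Otherwise $\tau=(j+1)n_j$. Then $r^2V_\tau'\ge c\sqrt{jV'_\tau}$ for a constant $c>0$, which again exceeds $D\varphi_\tau$.

*(iii) It does not cross by time $n_j$.* By Minkowski's inequality,
$$\sqrt{R_n(\vartheta+v)}\le\sqrt{R_n(\vartheta)}+r\sqrt{V'_n}.$$
Moreover
$$\max_{n_0\le n\le n_j}\frac{r^2V_n'}{\varphi_n}=O\Big(\max_{n_0\le n\le n_j}\sqrt{\frac n{n_j\log\log n}}\Big)\to0 .$$
Since $C<D$, we get $R_n(\vartheta+v)\le D\varphi_n$ for $n_0\le n\le n_j$.

**Conclusion.** By (ii) and (iii), shifting the parameter by $v$ maps $H_{j,v}$ into $F_j$. Apply Lemma B.1 to $\tilde P_\vartheta$ and $P_{\vartheta+v}$, $\vartheta\in\Theta$. By (i), (B.6) and the translation invariance of Lebesgue measure,
$$Q(F_j)\ \ge\ j^{-p\rho'}\big(Q(G)/|\mathcal V|\big)^{p/(p-1)}.$$
Since $p\rho'<1$, this contradicts (B.2) unless $Q(G)=0$. □

## B.3 Proof of Lemma B.1

The design probabilities cancel in the likelihood ratio. Up to time $\tau$ we therefore have $dP_\vartheta/dP'_\vartheta=e^{A-I}$, where $A=\pm\sum_{i\le\tau}\Delta_i\varepsilon_i/\sigma(X_i)$ and the $\varepsilon_i$ are the errors under $P'_\vartheta$.

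By optional stopping, $e^{pA-p^2I}$ has mean $1$ under $P_\vartheta'$. On $H$,
$$e^{p(A-I)}\le e^{pA-p^2I}\,e^{p(p-1)I_0}.$$
Hölder's inequality for the joint law now gives
$$\int P_\vartheta(H)\,d\pi\le e^{(p-1)I_0}\Big(\int P'_\vartheta(H)\,d\pi\Big)^{1-1/p}.\qquad\square$$

# Appendix C. Proof of Theorem 3.4

## C.1 Proof of part (a)

**The random perturbation.** Let $\Gamma_1$ be a component of largest dimension $d'=d-q_1\ge1$. Near one of its points, complete $\Phi_1$ to a coordinate system $(\Phi_1,y)$, where $y$ is affine with values in $\mathbb R^{d'}$. We take the chart inside $\{\psi=1\}$. After rescaling $y$, its image contains a set $\{|\Phi_1|\le a\}\times[0,1]^{d'}$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in the chart and equal to $1$ on the preimage of this set.

For each $K\ge1$, choose smooth functions $\beta_{K,1},\dots,\beta_{K,K}:\mathbb R\to[0,1]$ with disjoint supports in $(0,1)$, each equal to $1$ on an interval of length $1/(2K)$. Put
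$$\chi_{K,k}(x)=\chi(x)\beta_{K,k}(y_1(x)),\qquad u_1=e_1\sum_K\sum_{k\le K}\vartheta_{K,k}\,\chi_{K,k},$$
and $u_l=0$ for $l>1$. The $\vartheta_{K,k}$ are independent and uniform on $[-c_K,c_K]$. Choose $c_K>0$ so small that $\sum_{K,k}2c_K\|\chi_{K,k}\|_{C^3}$ is as small as required, and in particular less than $a$. Let $Q$ be the joint law of the coefficients and the data.

The maxima of $M^u$ include the graph
$$\Phi_1=e_1\sum_{K,k}\vartheta_{K,k}\beta_{K,k}(y_1),\qquad y\in[0,1]^{d'}.$$
The map $y$ is Lipschitz, and the total $d'$-dimensional measure of the maxima is bounded uniformly for small $u$. So the interior $P_{K,k}$ of $\{\chi_{K,k}=1\}$ has $\mu_{opt}$-measure at least $2c/K$, where $c>0$ does not depend on $u$, $K$ or $k$.

Suppose that the set of $u$ with both stated properties has probability $\eta>0$. By dominated convergence and the portmanteau theorem, there is a $C$ such that, for every $K$, the event
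$$E=\{R_n\le C\sqrt n,\ \ \zeta_n(P_{K,k})\ge c/K\text{ for all }k\le K\}$$
satisfies $\liminf_nQ(E)\ge\eta/2$. Fix $K$ large in terms of $C$ and $c$.

**Shifting one coefficient.** Let $t_k$ be the number of the first $n$ trials with $\chi_{K,k}(X_i)>0$, and let $R_{n,k}$ be their loss. Put
$$E_k=E\cap\{t_k\le4n/K,\ R_{n,k}\le4C\sqrt n/K\}.$$
The supports are disjoint, so on $E$ at least half of the $E_k$ occur. By the Cauchy–Schwarz inequality,
$$\sum_kQ(E_k)^2\ge KQ(E)^2/4.\tag{C.1}$$

Increase $\vartheta_{K,k}$ by $r=(K/n)^{1/4}$, keeping the data fixed. Let $R'_{n,k}$ be the new value of $R_{n,k}$. On $E_k$, Minkowski's inequality gives
$$r\sqrt{cn/K}-\sqrt{R_{n,k}}\ \le\ \sqrt{R'_{n,k}}\ \le\ r\sqrt{4n/K}+\sqrt{R_{n,k}},$$
and $\sqrt{R_{n,k}}\le2\sqrt C\,K^{-1/4}(n/K)^{1/4}$. Since $K$ is large, the shifted pair lies in
$$E_k'=\Big\{R_n\le(C+9)\sqrt n,\ \ R_{n,k}\ge\frac c4\sqrt{n/K}\Big\}.$$
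On $E_k$ the changes in the means satisfy
$$\sum_{i\le n}\Delta_i^2\le8r^2R_{n,k}+2r^4t_k\le32CK^{-1/2}+8\le9 .$$

The shift changes the distribution of the coefficient by $r/(2c_K)=o(1)$ in total variation. Lemma B.1 with $p=2$ therefore gives
$$Q(E_k)^2\le C_1Q(E_k')+o(1),\qquad C_1=\exp(9/\min\sigma^2).$$

At most $4(C+9)\sqrt K/c$ of the events $E'_k$ can occur together. Sum over $k$, use (C.1), and let $n\to\infty$. We obtain
$$K\eta^2/16\le4C_1(C+9)\sqrt K/c,$$
which is false for large $K$. □

## C.2 Proof of part (b)

Run Steps 1–3 with the uniform rule and
$$T_j=2^j,\qquad\lambda_j=2^{j/2},\qquad K_j=\min\big(j,\lceil a_{2^{j-1}}\rceil\big).$$
These satisfy (A.1). Replace Step 4 by $\lfloor T_j/K_j\rfloor$ rounds, each with one trial at every new site.

By Lemma A.2(i), all but $o(n)$ of the first $n$ trials belong to complete rounds. As in Section A.1, $\bar\nu_j\Rightarrow\mu_{opt}$. Hence $\zeta_n\Rightarrow\mu_{opt}$ almost surely.

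Let $2^{J-1}<n\le2^J$. Eventually trial $n$ occurs by the end of stage $J$. By Lemma A.2, $R_n$ is then at most an almost surely finite constant times
$$\sum_{j\le J}2^{j/2}\sum_{k\le K_j}\big(1+|Z_{jk}|^2\big).$$
This sum has mean $O(K_J2^{J/2})=O(a_n\sqrt n)$, which proves the claim. □

# Bibliography

[1] Auer P., Ortner R., Szepesvári C., Improved rates for the stochastic continuum-armed bandit problem, *Proc. COLT* (2007), 454–468.

[2] Belitser E., Ghosal S., van Zanten H., Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function, *Annals of Statistics* **40** (2012), 2850–2876.

[3] Box G. E. P., Wilson K. B., On the experimental attainment of optimum conditions, *J. Royal Statistical Society B* **13** (1951), 1–45.

[4] Bubeck S., Munos R., Stoltz G., Szepesvári C., X-armed bandits, *J. Machine Learning Research* **12** (2011), 1655–1695.

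[5] Bull A. D., Adaptive-treed bandits, *Bernoulli* **21** (2015), 2289–2307.

[6] Chen Y., Lu J., Bandit allocational instability, arXiv:2602.07472 (2026).

[7] Colin K., Hjalmarsson H., Bombois X., Optimal exploration strategies for finite horizon regret minimization in some adaptive control problems, arXiv:2211.07949 (2022).

[8] Cope E. W., Regret and convergence bounds for a class of continuum-armed bandit problems, *IEEE Trans. Automatic Control* **54** (2009), 1243–1253.

[9] Dey P. S., *Adaptive Design for Locating the Maxima of a Regression Function: A Nonparametric Approach*, dissertation, Indian Statistical Institute, 2007.

[10] Esseen C.-G., On mean central limit theorems, *Kungl. Tekniska Högskolans Handlingar* **121** (1958).

[11] Gradina I., Information–exploration duality under identification: sharp regret constants, probe-variance caps, and the alignment price of confounding, arXiv:2612.11287 (2026).

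[12] Kiefer J., Wolfowitz J., Stochastic estimation of the maximum of a regression function, *Annals of Mathematical Statistics* **23** (1952), 462–466.

[13] Lai T. L., Robbins H., Adaptive design and stochastic approximation, *Annals of Statistics* **7** (1979), 1196–1221.

[14] Lai T. L., Robbins H., Asymptotically efficient adaptive allocation rules, *Advances in Applied Mathematics* **6** (1985), 4–22.

[15] Minsker S., Estimation of extreme values and associated level sets of a regression function via selective sampling, *Proc. COLT* (2013).

[16] Shamir O., On the complexity of bandit and derivative-free stochastic convex optimization, *Proc. COLT* (2013).

[17] Zheng Y., Wang H., Wang W., Ng S. H., Simultaneous near-optimal region identification in continuous simulation optimization: minimax complexity and adaptive sampling, arXiv:2611.13489 (2026).
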